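\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\oct}{\mathrm{oct}}
\newcommand{\zin}{\mathrm{inner}}
\newcommand{\zout}{\mathrm{outer}}
\newcommand{\zlow}{\mathrm{lowest}}
\newcommand{\Near}{\mathit{Near}}
\newcommand{\Far}{\mathit{Far}}
\newcommand{\Same}{\mathit{Same}}
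\newcommand{\tle}{\trianglelefteq}

\begin{document}

\title{Bernays--Sch\"onfinkel--Ramsey with One-Sided Bounds:\\
NEXPTIME-complete Polynomial Fragments\\ and a Dichotomy for Linear Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bernays--Sch\"onfinkel--Ramsey (BSR) fragment is known to stay NEXPTIME-complete when simple bounds, order constraints or bounded difference constraints over the reals are added. We show that much more arithmetic can be added if it is used in one direction only. Satisfiability is still NEXPTIME-complete if all these constraints are admitted together with upper bounds $p(\bar y)\leq t$, where $p$ is a polynomial with nonnegative coefficients in nonnegative variables and $t$ is a ground term that may contain Skolem constants. If there are no real-valued Skolem constants and all numerals are integers, then $t$ may also be a universally quantified variable.

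For linear inequalities with arbitrary rational right-hand sides we locate the boundary exactly. Take any set of coefficient vectors, each with a specification of which variables may be unbounded, and add the corresponding inequalities to BSR with simple bounds, order constraints and linear disequations. The result is NEXPTIME-complete or undecidable. We give syntactic criteria that tell which, one with Skolem constants and one without.
\end{abstract}


\section{Introduction}\label{sec:intro}

The Bernays--Sch\"onfinkel--Ramsey (BSR) fragment consists of the $\exists^*\forall^*$ sentences with equality and without nonconstant function symbols. Its satisfiability problem is NEXPTIME-complete~\cite{Lewis}. Voigt and Weidenbach~\cite{VW} proved that this remains so for BSR(SB), which adds real-valued variables and \emph{simple bounds} $x\triangleleft c$. Here $c$ is a numeral or a Skolem constant and ${\triangleleft}\in\{<,\leq,=,\neq,\geq,>\}$. They also showed that each of the constraint forms $x-y\triangleleft c$, $x+y\triangleleft c$, $x\triangleleft c\cdot y$ and $x\cdot y\triangleleft c$ leads to undecidability. Voigt~\cite{Voigt17} later found two further decidable fragments, which are again NEXPTIME-complete~\cite{VoigtThesis,Voigt21}. The first, BSR(SLR), adds constraints $x\triangleleft y$ and ground linear terms. The second, BSR(BD), has no Skolem constants but admits $x-y\triangleleft c$ for variables confined to bounded intervals.

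In these fragments the negation of a comparison is again an admissible comparison, and the undecidability proofs in~\cite{VW} rely on equations. Many constraints, such as capacities, minimal delays or minimal growth rates, are needed in one direction only. We show that such constraints lead to new decidable fragments.

Our first contribution is NEXPTIME-completeness of two fragments with polynomial constraints (Theorem~\ref{thm:poly}). Let $p$ range over polynomials with nonnegative coefficients whose variables are constrained to be nonnegative. No upper bounds on these variables are required.
\begin{itemize}
\item BSR(UB) contains BSR(SB) and both fragments of~\cite{Voigt17}. It adds \emph{upper bounds} $p(\bar y)\leq t$ and $p(\bar y)<t$, where the ground term $t$ may contain Skolem constants.
\item BSR(PB) adds \emph{polynomial bounds} $p(\bar y)\leq x$ and $p(\bar y)<x$ with a universally quantified $x$. It forbids real-valued Skolem constants and nonintegral numerals. Neither restriction can be dropped (Proposition~\ref{prop:tight}).
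\end{itemize}
In particular, on nonnegative variables and for $c\in\Nat$, BSR(PB) admits one half of each of the four undecidable forms at the same time: $x-y\geq c$, $x+y\leq c$, $x\geq c\cdot y$ and $x\cdot y\leq c$.

Our second contribution is a classification of the fragments given by sets of linear \emph{patterns} (Corollary~\ref{cor:dichotomy}). A pattern fixes the coefficients of an inequality and says which variables may be unbounded, while the right-hand side is an arbitrary rational. Simple bounds, order constraints and linear disequations are always present. Every such fragment is NEXPTIME-complete or undecidable. If the variables in the patterns are bounded and there are no Skolem constants, there are exactly three maximal decidable cases:
\[
x\geq a_1y_1+\dots+a_ky_k+c,\qquad x\leq a_1y_1+\dots+a_ky_k+c,\qquad \pm x\pm y\leq c .
\]
Here $a_1,\dots,a_k\in\Nat$, the inequalities may be strict, and in the first two cases $x$ may be replaced by $0$. In contrast, the single pattern $2x\geq 3y+c$ is undecidable. Unbounded variables and Skolem constants lead to further conditions, which we determine as well.

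The following two clauses illustrate why the direction matters:
\[
\begin{array}{l@{\;\;\to\;\;}l}
y\geq 1\wedge x\geq 2y & P(x)\vee P(y)\\
y\geq 1\wedge x\geq 2y\wedge P(x)\wedge P(y) & \Box .
\end{array}
\]
With $x=2y$ in place of $x\geq 2y$ they would be satisfiable, but only by predicates that change their truth value infinitely often. As they stand, they are refuted by instantiation with $K,K^2,K^3$ for any $K\geq2$. On such a rapidly growing sequence $x\geq 2y$ means no more than $x>y$. Our proofs place sequences of this kind at infinity and, on a very small scale, next to finitely many anchor points. Moving a solution of the constraints to these test points may turn false constraints into true ones, but never the other way round. Together with Ramsey's theorem, used as in~\cite{Voigt17}, this yields models with a finite description.

Section~\ref{sec:inst} constructs the test points and Section~\ref{sec:complexity} derives the complexity bound for linear constraints. Polynomials are treated in Section~\ref{sec:poly} and undecidability in Section~\ref{sec:undec}. Section~\ref{sec:conclusion} discusses related work and open cases. Two longer case analyses are given in the appendix.


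\section{Basic Definitions}\label{sec:defs}

We use the two-sorted setting and the clause notation of~\cite{VW}. The \emph{base sort} is interpreted by $\Real$ and the \emph{free sort} by an arbitrary nonempty set. \emph{Numerals} are rationals written in binary. \emph{Skolem constants} are uninterpreted constant symbols of the base sort. \emph{Ground terms} are built from numerals and Skolem constants with $+$, $-$ and $\cdot$. Throughout, ${\triangleleft}\in\{<,\leq,=,\neq,\geq,>\}$, ${\tle}\in\{<,\leq\}$ and $[n]=\{1,\dots,n\}$.

\begin{definition}[Clauses and Basic Constraints]
A \emph{free atom} is an equation between free-sort variables or constants, or an atom $P(s_1,\dots,s_k)$ with an uninterpreted predicate symbol $P$ whose arguments are variables of either sort or free-sort constants. A \emph{clause} $\Lambda\,\|\,\Gamma\to\Delta$ consists of a finite set $\Lambda$ of arithmetic constraints and finite sets $\Gamma,\Delta$ of free atoms. It stands for the universal closure of $\bigwedge\Lambda\wedge\bigwedge\Gamma\to\bigvee\Delta$. An empty $\Delta$ is written $\Box$. The \emph{basic constraints} are
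\[
s\triangleleft t,\qquad x\triangleleft t,\qquad x\triangleleft y,\qquad a_1x_1+\dots+a_kx_k\neq t,
\]
with ground terms $s,t$ and integers $a_i$. A variable $x$ is \emph{guarded from above} in a clause if $\Lambda$ contains $x<d$, $x\leq d$ or $x=d$ for a numeral $d$. Being \emph{guarded from below} is defined dually.
\end{definition}

Clause sets $N$ are finite, and $|N|$ denotes their length in bits. We call $N$ \emph{pure} if it contains no Skolem constants; free-sort constants are always allowed. An interpretation gives arithmetic its standard meaning. It chooses the free domain, the values of the free-sort constants, the predicates, and a real \emph{valuation} $\gamma$ of the Skolem constants.

\begin{definition}[Patterns and Languages]
A \emph{pattern} consists of $k\geq2$ nonzero integers $a_1,\dots,a_k$ with greatest common divisor $1$, sets $U_1,\dots,U_k\subseteq\{+,-\}$, and a relation $\tle$. An \emph{instance} of it in a clause is a constraint
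\[
a_1x_1+\dots+a_kx_k\tle c
\]
with any numeral $c$, where $x_i$ is guarded from above unless ${+}\in U_i$, and from below unless ${-}\in U_i$. The $x_i$ need not be distinct. A \emph{language} $L$ is a set of patterns. The fragment BSR($L$) admits basic constraints and instances of patterns in $L$.
\end{definition}

The relations $\geq$ and $>$ are obtained by changing signs, and an equation counts as two inequalities. Languages may be infinite; the input of the satisfiability problem is assumed to belong to the fragment.

We next record how unbounded variables interact. A link $(s,t)$ says that one variable running to $s\infty$ can force another one to run to $t\infty$.

\begin{definition}[Kinds of Patterns and Links]\label{def:conditions}
A pattern is \emph{Horn} if it has no negative coefficient, or exactly one, which equals $-1$. It is \emph{dual Horn} if negating all coefficients makes it Horn. It is \emph{octagonal} if $k=2$ and $|a_1|=|a_2|=1$, and a \emph{difference} if moreover $a_1=-a_2$.

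Positions $i\neq j$ of a pattern give rise to the \emph{link} $(s,t)\in\{+,-\}^2$ if $s\in U_i$, $t\in U_j$ and $sa_i>0>ta_j$. We consider the following conditions on a language $L$.
\begin{enumerate}[label=(L\arabic*)]
\item All patterns are Horn, or all are dual Horn, or all are octagonal.
\item No link $(+,+)$ or $(-,-)$ arises from positions with $|a_i|=|a_j|$.
\item At most two of the four links occur in $L$, and $(+,-)$ and $(-,+)$ do not both occur.
\item Every pattern with coefficients of both signs is a difference.
\end{enumerate}
\end{definition}

The word Horn refers to coefficients only. The free part of clauses is never restricted.

\begin{example}\label{ex:languages}
Let $L_\up$ consist of all patterns whose coefficients are all positive and all differences without links. It satisfies (L1)--(L4). It admits bounded difference constraints, and inequalities such as $2x+3y+z\leq c$ on all of $\Real$. A ground right-hand side $t$ can be expressed by an additional summand $z$ with $z=-t$.

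The pattern $2y-x\leq c$ without guards has the links $(+,+)$ and $(-,-)$. It satisfies (L1)--(L3) but not (L4). Adding $x+y\leq c$ without guards violates (L3).
\end{example}

We use two transformations that preserve satisfiability. \emph{Reflection} replaces every base-sort variable $x$ by $-x$ in all constraints. It exchanges Horn and dual Horn patterns and turns a link $(s,t)$ into $(-s,-t)$. \emph{Scaling} replaces every $x$ by $x/D$ in all constraints, for a positive integer $D$, and multiplies the nonground linear constraints by $D$. It does not change patterns.

A clause set is in \emph{normal form} if it contains a free-sort constant and every ground side of a nonground constraint either contains a Skolem constant or is an integer numeral. Normal form is reached in polynomial time by adding a tautology, evaluating ground terms and scaling by a common denominator. For $N$ in normal form, let $B\geq1$ be the least integer bounding the absolute values of these integer numerals. Let $A\geq1$ be the least integer bounding $\sum_i|a_i|$ for all pattern instances in $N$.


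\section{Instantiation of Base-Sort Variables with Test Points}\label{sec:inst}

Fix a clause set $N$ in normal form and a valuation $\gamma$. We cut $\Real$ into finitely many cells and measure the position of a real in its cell from one of the two ends. We aim at models whose predicates see only the cells of their arguments and the relative order of these positions.

\begin{definition}[Frames and Uniform Interpretations]
A \emph{frame} has a finite nonempty set of reals, called \emph{anchors}. Its \emph{cells} are the singletons of the anchors and the maximal open intervals without anchors. Each cell $J$ has a \emph{base} $b_J$ and a \emph{direction} $\sigma_J$. For a singleton these are its element and $0$. For an open cell, the frame chooses either a finite left endpoint and $+1$, or a finite right endpoint and $-1$. For $r\in J$ we put $\key(r)=|r-b_J|$, so that $r=b_J+\sigma_J\key(r)$.

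The \emph{type} of a tuple of reals records the cell of each entry and, for any two entries, whether the key of the first is less than, equal to or greater than that of the second. An interpretation is \emph{uniform} if the truth of each atom $P(\dots)$ depends only on $P$, the free-sort arguments, and the type of the tuple of base-sort arguments.
\end{definition}

\begin{definition}[Copies and Adequate Frames]
Suppose that a real \emph{test point} $\rho(J,i)$ is given for each cell $J$ and each $i\in[n]$. A \emph{copy} of $(r_1,\dots,r_k)$ is a tuple $(\rho(J_1,i_1),\dots,\rho(J_k,i_k))$ such that $r_l\in J_l$ and
\[
i_l\leq i_h\iff\key(r_l)\leq\key(r_h)\qquad\text{for all }l,h .
\]
A frame is \emph{adequate} for $N$ and $\gamma$ if for every $n$ there are test points with the following property.
\begin{itemize}
\item[($*$)] For every clause $\Lambda\,\|\,\Gamma\to\Delta$ in $N$, every copy of a solution of $\Lambda$ under $\gamma$ is a solution of $\Lambda$ under $\gamma$.
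\end{itemize}
\end{definition}

Nothing is required of tuples that violate $\Lambda$. In particular, the type of a tuple need not determine which constraints it satisfies. This is the difference to the equivalences used in~\cite{VW,Voigt17}. The Ramsey argument of~\cite{Voigt17} survives this weakening.

\begin{lemma}\label{lem:uniform}
If $N$ has a model with valuation $\gamma$ and a frame is adequate for $N$ and $\gamma$, then $N$ has a uniform model with valuation $\gamma$ in which every free-sort element is the value of a constant in $N$.
\end{lemma}
\begin{proof}
Let $\A$ be a model. Since clauses are universal, we may restrict its free domain to the values of the constants. Let $m\geq1$ bound the arities and the number of variables per clause. Take test points with ($*$) for some $n$. Color each set $\{i_1<\dots<i_m\}\subseteq[n]$ by the set of all $(P,\bar a,\bar J,\bar h)$ such that $P^\A$ holds of the free-sort arguments $\bar a$ and the base-sort arguments $\rho(J_1,i_{h_1}),\dots,\rho(J_k,i_{h_k})$, where $h_1,\dots,h_k\in[m]$. The number of colors is bounded independently of $n$. By Ramsey's theorem~\cite{Ramsey}, for large $n$ there is a set $H\subseteq[n]$ of size $2m$ whose $m$-subsets all have the same color.

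Let $H_0$ contain the $m$ least elements of $H$. Every subset of $H_0$ is an initial segment of an $m$-subset of $H$. Hence, on test points with indices in $H_0$, the truth of $P^\A$ depends only on $\bar a$, the cells, and the relative order of the indices. Let $\B$ agree with $\A$ on the domain and on all constants. Let $P^\B$ hold of $\bar a,\bar r$ if $P^\A$ holds of $\bar a$ and some, equivalently every, copy of $\bar r$ with indices in $H_0$. Then $\B$ is uniform.

Suppose an assignment falsifies a clause under $\B$. Replace the values of the base-sort variables of the clause by a copy with indices in $H_0$. The constraints still hold by ($*$), and each free atom now has under $\A$ the value that it had under $\B$. This contradicts $\A\models N$.
\end{proof}

All our test points have the same shape. We divide the open cells into three \emph{zones}, called \emph{inner}, \emph{outer} and \emph{lowest}. The lowest zone contains just the cell that is unbounded from below. For a cell $J$ in zone $z$ we put
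\begin{equation}\label{eq:test}
\rho(J,i)=b_J+\sigma_J\,K^{e(z,i)},
\end{equation}
and for singletons $\rho(J,i)=b_J$. The exponents $e(z,i)$ are pairwise distinct nonzero integers. They increase with $i$, and they are negative if $z$ contains a bounded cell. The real $K$ is chosen last. There are only finitely many combinations of a constraint with cells and indices. To prove ($*$), it therefore suffices to show that each single copy of a solution satisfies each single constraint for all sufficiently large $K$.

\begin{lemma}\label{lem:basic}
For large $K$, every entry of a copy lies in the cell of the original entry, and any two entries compare as the original ones do. If the value of $t$ is an anchor for every constraint $x\triangleleft t$ in $N$, then copies preserve all basic constraints of $N$.
\end{lemma}
\begin{proof}
The first claim follows from the conditions on the exponents. It covers $x\triangleleft t$ and $x\triangleleft y$, and ground constraints are unaffected. Consider a disequation, a tuple $\bar r$ and a copy $\bar r'$. Then $\sum_la_lr_l'-t$ is a Laurent polynomial in $K$. Entries with the same index have the same key, and replacing each power $K^{e(z,i)}$ by this key yields $\sum_la_lr_l-t$. If the latter is nonzero, the Laurent polynomial is nonzero, and so is its value for large $K$.
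\end{proof}

It remains to choose anchors, bases and the order of the zones. We write, for instance, $\zin<0<\zout$ if all inner exponents are negative and all outer ones are positive, and $z<z'$ if all exponents of $z$ are below all exponents of $z'$.

\begin{definition}[Standard Frames]\label{def:frames}
Let $T$ consist of $0$ and the values under $\gamma$ of the ground sides of constraints in $N$. Put
\[
I=[-2B,2B],\qquad G=\{\pm t+k/2\mid t\in T,\ |t|\leq3B,\ k\in\Int\}.
\]
The frames $\F_\up$ and $\F_\oct$ have the anchors $T\cup(G\cap I)$. Open cells contained in $I$ are inner, and all other open cells except the lowest one are outer. Outer cells are based at their left endpoint. Inner cells are based at their left endpoint in $\F_\up$, and at the endpoint closer to $\Int$ in $\F_\oct$. The exponents satisfy $\zout<\zin<0<\zlow$.

For pure $N$ put $M_0=(A+2)B$ and $M_1=(A+2)(M_0+1)$. The frames $\F_1,\F_2,\F_3$ have as anchors the integers in $[-M^-,M^+]$, with $M^-$ and $M^+$ as below. The bounded open cells are inner and based at their left endpoint. The only outer cell is $(M^+,\infty)$.
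\[
\begin{array}{c|c|cc|l}
\text{frame}&\text{excluded link}&M^-&M^+&\text{exponents}\\\hline
\F_1&(-,-)&M_0&M_1&\zin<0<\zout<\zlow\\
\F_2&(+,-)&M_1&M_0&\zlow<\zin<0<\zout\\
\F_3&(+,+)&M_1&M_0&\zout<\zlow<\zin<0
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:adequate}
Let $N$ be a BSR($L$) clause set in normal form and let $\gamma$ be any valuation. In each of the following cases, the test points~\eqref{eq:test} have property ($*$) for every $n$, every choice of exponents as specified, and all sufficiently large $K$:
\begin{enumerate}[label=(\roman*)]
\item the frame is $\F_\up$ and $L=L_\up$;
\item the frame is $\F_\oct$, all patterns in $L$ are octagonal, and no link other than $(+,-)$ occurs;
\item the frame is $\F_1$, $\F_2$ or $\F_3$, $N$ is pure, all patterns in $L$ are Horn, (L2) holds, and the excluded link of the frame does not occur.
\end{enumerate}
\end{lemma}

The proof is in the appendix. Its central step can be seen in a small case.

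\begin{example}
Consider $y+z\leq x$ on $[0,3]$ in the frame $\F_1$, with nonintegral values. Copies keep the integer parts and make the fractional parts tiny. This suffices if $\lfloor y\rfloor+\lfloor z\rfloor<\lfloor x\rfloor$. Otherwise $\key(y)+\key(z)\leq\key(x)$, so $x$ has the strictly largest key. In a copy, its fractional part is then at least $K$ times the other two, and the constraint holds again. The reverse constraint $y+z\geq x$ is not preserved, as $x=0.6$, $y=z=0.4$ shows.
\end{example}


\section{The Complexity of Deciding Satisfiability}\label{sec:complexity}

A uniform model can be guessed in exponential time. Its anchors depend on the unknown valuation, so we guess them as terms and leave the valuation to a decision procedure for real arithmetic. We use the following case of Renegar's theorem~\cite[Theorem~1.1]{Renegar}. Let $\varphi$ be a Boolean combination of sign conditions on at most $s$ integer polynomials of degree at most $d$, where $s,d\geq2$, and let $\bar v$ and $\bar x$ have at most $k\geq1$ variables each. Then the truth of $\exists\bar v\,\forall\bar x\,\varphi$ over $\Real$ can be decided in time polynomial in the length of $\varphi$ and in $(sd)^{k^2}$.

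\begin{proposition}\label{prop:algorithm}
Consider a class of clause sets in normal form whose constraints compare terms built with $+$, $-$ and $\cdot$. Suppose that for each of its members and each valuation some standard frame is adequate. Then satisfiability for this class is decidable in nondeterministic time $2^{|N|^{O(1)}}$.
\end{proposition}
\begin{proof}
Every anchor of a standard frame is the value of a \emph{candidate term}. This is an integer of absolute value at most $M_1$, or a term $\pm t+k/2$ where $t$ is $0$ or a ground side of a constraint and $k$ is an integer with $|k|\leq10B$. There are exponentially many candidate terms, each of polynomial length. Rename the base-sort variables of every clause into an initial segment of $x_1,\dots,x_m$ and proceed as follows.
\begin{enumerate}[label=(\Roman*)]
\item Guess a list $t_1,\dots,t_\ell$ of distinct candidate terms, meant to be the anchors in ascending order, and a base for each open cell. Describe a type $\tau$ of $k$-tuples by $k$ cells and a total preorder on $[k]$. There are at most $(2\ell+1)^kk^k$ descriptions. That $\bar x$ has type $\tau$ is expressed by a conjunction $\theta_\tau$ of polynomial length.
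\item Guess a free domain, as a quotient of the set of free-sort constants. Guess a truth value for each predicate symbol, each tuple of free-sort arguments and each type description of the appropriate length.
\item For each clause $C$ and each type description $\tau$ for its base-sort variables, evaluate the free part of $C$ under all assignments to its free-sort variables. Call $(C,\tau)$ \emph{critical} if some assignment falsifies it.
\item Let $\bar v$ be the Skolem constants and $\Lambda_C$ the constraints of $C$. Accept if
\[
\exists\bar v\,\forall x_1\dots x_m\Bigl(t_1<\dots<t_\ell\ \wedge\bigwedge_{(C,\tau)\text{ critical}}\neg\bigl(\theta_\tau\wedge\textstyle\bigwedge\Lambda_C\bigr)\Bigr).
\]
\end{enumerate}
The sentence in (IV) says precisely that, for some valuation, the guessed data describe a frame and a uniform model of $N$. So only satisfiable sets are accepted, and by Lemma~\ref{lem:uniform} every satisfiable set has an accepting run.

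Steps (I)--(III) take exponential time. The sentence has $O(|N|)$ variables and exponentially many polynomials of degree $O(|N|)$. Expanding them and clearing denominators leaves its length exponential. By Renegar's theorem, Step (IV) takes exponential time as well.
\end{proof}

\begin{theorem}\label{thm:linear}
If $L$ satisfies (L1)--(L3), then satisfiability of pure BSR($L$) clause sets is NEXPTIME-complete. If $L$ also satisfies (L4), the same holds for all BSR($L$) clause sets.
\end{theorem}
\begin{proof}
Hardness holds already without arithmetic~\cite{Lewis}. For membership we pass to normal form and apply Proposition~\ref{prop:algorithm}. If all patterns are octagonal, then by (L2), (L3) and reflection we may assume that no link other than $(+,-)$ occurs, and Lemma~\ref{lem:adequate}(ii) applies. Otherwise we may assume by reflection that all patterns are Horn. By (L3) one of the links $(-,-)$, $(+,-)$, $(+,+)$ is absent, so Lemma~\ref{lem:adequate}(iii) applies to pure sets. If (L4) holds, each pattern has only positive coefficients or is a difference, and by (L2) the differences have no links. Hence $L\subseteq L_\up$, and Lemma~\ref{lem:adequate}(i) applies.
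\end{proof}


\section{Beyond Linear Bounds}\label{sec:poly}

Neither Lemma~\ref{lem:uniform} nor Proposition~\ref{prop:algorithm} assumes linearity. We can therefore add any polynomial constraints that our test points preserve.

\begin{definition}[BSR with Upper Bounds and with Polynomial Bounds]
A \emph{monotone term} $p$ of a clause is built from base-sort variables and nonnegative numerals with $+$ and $\cdot$, where the clause contains the constraint $y\geq0$ for every variable $y$ in $p$.
\begin{itemize}
\item BSR(UB) extends BSR($L_\up$) by constraints $p\tle t$, where $p$ is monotone and $t$ is ground.
\item BSR(PB) consists of the pure clause sets with only integer numerals that use the constraints of BSR(UB) and constraints $p\tle x$, where $p$ is monotone and $x$ is a variable.
\end{itemize}
\end{definition}

The constraints of BSR(SB) and BSR(SLR) are basic, and those of BSR(BD) are covered by basic constraints and $L_\up$. Thus BSR(UB) contains all three. Scaling keeps monotone terms monotone, so BSR(UB) is closed under passing to normal form. The same holds for BSR(PB), where no scaling is needed.

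\begin{lemma}\label{lem:poly}
Let $N$ be in normal form. If $N$ belongs to BSR(UB), then $\F_\up$ is adequate for $N$ and every valuation. If $N$ belongs to BSR(PB), then $\F_1$ is adequate for $N$.
\end{lemma}

The proof is in the appendix. For the second claim, products constrain the exponents in opposite ways. Large test points must grow so fast that each dominates the relevant products of smaller ones. Tiny offsets must be far enough apart to absorb large factors, but close enough that a product of two offsets is smaller than every single offset. Exponents in geometric progression for the outer zone and in arithmetic progression for the inner zone meet all three demands.

Lemma~\ref{lem:poly}, Proposition~\ref{prop:algorithm} and the lower bound of~\cite{Lewis} now give our extension of the theorem of Voigt and Weidenbach.

\begin{theorem}\label{thm:poly}
Satisfiability of BSR(UB) clause sets and satisfiability of BSR(PB) clause sets are NEXPTIME-complete.
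\end{theorem}


\section{Undecidable Fragments}\label{sec:undec}

We now show that the conditions in Theorem~\ref{thm:linear} are necessary. Without equations we cannot update counters exactly, as the reductions in~\cite{VW} do. We use tilings instead, for which rough notions of nearness and distance suffice.

A \emph{domino system} is a finite set $D$ with relations $H,V\subseteq D^2$. A tiling labels the points of a grid with elements of $D$ so that horizontally consecutive labels are in $H$ and vertically consecutive labels are in $V$. It is undecidable whether a given system tiles $\Nat^2$~\cite{Berger}. It is also undecidable whether it tiles the torus $(\Int/p\Int)^2$ for some $p\geq1$~\cite{GK}. See~\cite[Section~3.1]{BGG} for both results.

Consider any fragment that admits simple bounds and order constraints. A relation on $\Real$ is \emph{definable} if it interprets a predicate in the least model of a pure clause set of the fragment that uses only the base sort and has $|\Delta|=1$ in each clause. Definable relations are closed under conjunction and existential quantification. We may use them like constraints in the antecedents of further clauses. Indeed, after adding the defining clauses, any model can be shrunk to the least one on the defined predicates.

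\begin{lemma}\label{lem:tiling}
Let $X$ be an interval given by simple bounds with integer numerals, and let $\ell:X\to[0,\infty)$ be a bijection with $\ell(o)=0$ for an integer $o$. Suppose that for some $\beta>0$ the relation
\[
\Near=\{(x,x')\in X^2\mid 0<\ell(x')-\ell(x)<\beta\}
\]
is definable.
\begin{enumerate}[label=(\roman*)]
\item Satisfiability is undecidable for clause sets with one Skolem constant.
\item Suppose that moreover a relation $\Far\subseteq X^2$ with the following properties is definable. For some $\alpha>0$, all its pairs $(x,x')$ satisfy $\ell(x')-\ell(x)\geq\alpha$, and for each $x\in X$ it contains $(x,x')$ whenever $\ell(x')$ is large enough. Then satisfiability is undecidable for pure clause sets.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $(D,H,V)$, take binary predicates $\Same$ and $Q_d$ for $d\in D$. We restrict all variables to $X$ and write
\begin{align}
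&\to\textstyle\bigvee_{d\in D}Q_d(x,y),\notag\\
\Near(x,x'),\ \Same(x,x'),\ Q_d(x,y),\ Q_{d'}(x',y)&\to\Box&&\text{for }d\neq d',\label{eq:same}\\
\Near(x,x'),\ Q_d(x,y),\ Q_{d'}(x',y)&\to\Same(x,x')&&\text{for }(d,d')\notin H.\label{eq:step}
\end{align}
For (i) we add ground clauses that put a Skolem constant $c$ into $X$, and
\begin{equation}\label{eq:wrap}
x=c,\ x'=o\ \|\ Q_d(x,y),\ Q_{d'}(x',y)\to\Box\qquad\text{for }(d,d')\notin H.
\end{equation}
Each of \eqref{eq:same}--\eqref{eq:wrap} comes with a vertical version, with the arguments of $Q_d$ and $Q_{d'}$ swapped and $V$ in place of $H$. For (ii) we compose $\Far$ with itself until $\alpha\geq\beta$, and add instead
\begin{equation}\label{eq:far}
\Same(x,x'),\ \Same(x',x'')\to\Same(x,x''),\qquad \Far(x,x'),\ \Same(x,x')\to\Box .
\end{equation}

Suppose a tiling of $\Nat^2$ is given, in case (i) the periodic extension of a tiling of $(\Int/p\Int)^2$. Call $\lfloor\ell(x)/\beta\rfloor$ the block of $x$. Let $\Same$ relate points in the same block, and let $Q_d(x,y)$ hold if the pair of blocks is labeled $d$. In case (i) put $c$ into block $p-1$. Since $\Near$ leads to the same or the next block and $\Far$ leads to a different block, this is a model.

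Conversely, take a model and a sequence $o=x_0,x_1,\dots$ with $\Near(x_i,x_{i+1})$ for all $i$. In case (i) let it be finite and end at the value of $c$. In case (ii) let $\ell(x_i)$ tend to infinity. Cut the sequence into pieces wherever $\Same(x_i,x_{i+1})$ fails. In case (ii) all pieces are finite by~\eqref{eq:far}, so there are infinitely many. For each $(i,j)$ choose $d$ with $Q_d(x_i,x_j)$. By~\eqref{eq:same}, this label depends only on the pieces of $x_i$ and $x_j$. By~\eqref{eq:step}, consecutive pieces receive matching labels. We obtain a tiling of $\Nat^2$ in case (ii) and, by~\eqref{eq:wrap}, of a torus in case (i).
\end{proof}

Call a binary inequality \emph{available} if its restriction to $[-C,C]^2$ is definable for every $C\in\Nat$. We use three observations about BSR($L$).
\begin{enumerate}[label=(O\arabic*)]
\item If two disjoint sets of positions of a pattern have coefficient sums $a\neq0$ and $b\neq0$, then $ax+by<c$ is available for every rational $c$.
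\item If positions $i,j$ give rise to the link $(s,t)$, then $sx\geq0\wedge ty\geq0\wedge a_ix+a_jy<c$ is definable for every rational $c$.
\item If $x>\lambda y$ and $x>\lambda'y$ are definable on $(0,1]^2$, where $\lambda>1>\lambda'>0$, then pure satisfiability is undecidable.
\end{enumerate}
For (O1) and (O2), put $x$ and $y$ into the chosen positions and a variable equal to $0$ into all others. If the pattern is not strict, apply it to an existentially quantified $\tilde x$ in place of $x$, with $a\tilde x>ax$ or $a_i\tilde x>a_ix$, respectively; this is an order constraint. In (O1) guard $\tilde x$ by $[-C-1,C+1]$, and in (O2) by $s\tilde x\geq0$. For (O3), apply Lemma~\ref{lem:tiling}(ii) with $X=(0,1]$ and $\ell(x)=-\log x$, where $\Near$ is $x>x'>\lambda'x$ and $\Far$ is $x>\lambda x'$.

The next lemma explains the coefficient $-1$ in Horn patterns. With a nonintegral slope, recursion yields an inequality of a new sign pattern. For $\lambda>1$ the proof uses the digit selection known from rational base number systems~\cite{AFS}.

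\begin{lemma}\label{lem:slope}
Let $\lambda>0$ be rational and not an integer. If $x>\lambda y+d$ is available for all $d\in\Int$, then $x+y>0$ is available.
\end{lemma}
\begin{proof}
Write $\lambda=p/q$ in lowest terms, so $q\geq2$. Let $C$ be any integer with $C\geq p$, $C\geq p/|\lambda-1|$ and $C\geq1+1/\lambda$. Let $d$ range over the integers in $[-C,C]$. Let $Z$ be the least set that contains these integers and contains $\lambda v+d$ whenever $v\in Z$ and $|\lambda v+d|\leq C$. We claim that $Z$ is dense in $[-C+1,C-1]$.

If $\lambda>1$, then $Z$ contains every $v=k/q^n\in[-C,C]$ with $k\in\Int$, by induction on $n$. For $n\geq1$ choose $d\in\{0,\dots,p-1\}$ such that $p$ divides $k-dq^n$. Then $(v-d)/\lambda$ is an integer multiple of $q^{-(n-1)}$ of absolute value at most $(C+p)/\lambda\leq C$. So it lies in $Z$, and hence so does $v$.

If $\lambda<1$, then every $v\in[-C+1,C-1]$ is within $\lambda^n$ of an element of $Z$, again by induction on $n$. The case $n=0$ is clear. The number $(v-\lfloor v\rfloor)/\lambda$ lies in $[0,C-1]$. If $w\in Z$ is within $\lambda^n$ of it, then $\lambda w+\lfloor v\rfloor$ is within $\lambda^{n+1}$ of $v$ and therefore lies in $Z$. This proves the claim.

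Define $R$, with all variables restricted to $[-C-1,C+1]$, by the finitely many clauses
\[
x>d,\ y>-d\ \to\ R(x,y),\qquad\quad x>\lambda\tilde x+d,\ \ y>\lambda\tilde y-d,\ \ R(\tilde x,\tilde y)\ \to\ R(x,y).
\]
Every derivable pair satisfies $x+y>0$. Conversely, for $v\in Z$, every pair in the box with $x>v$ and $y>-v$ is derivable. This follows by induction on the construction of $v=\lambda\tilde v+d$, taking $\tilde x$ and $\tilde y$ slightly above $\tilde v$ and $-\tilde v$. By density, $R$ agrees with $x+y>0$ on $[-C+1,C-1]^2$, and $C$ may be arbitrarily large.
\end{proof}

\begin{theorem}\label{thm:undec}
If $L$ violates one of (L1)--(L3), then satisfiability of pure BSR($L$) clause sets is undecidable. If $L$ violates (L4), then satisfiability of BSR($L$) clause sets with at most one Skolem constant is undecidable.
\end{theorem}
\begin{proof}
We distinguish cases by the first condition that fails.

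\medskip\noindent\emph{Case (L1).} Some pattern is not Horn. If it has two negative coefficients, then (O1) makes $x+\nu y>0$ available for some $\nu>0$. Otherwise it has a single negative coefficient $-q\leq-2$. As the coefficients are coprime, some positive coefficient is not divisible by $q$, and (O1) and Lemma~\ref{lem:slope} give the same conclusion with $\nu=1$. Some pattern is not dual Horn, so by reflection $x+\mu y<0$ is available for some $\mu>0$. Swapping the variables lets us replace $\mu$ by $1/\mu$ and $\nu$ by $1/\nu$, independently. For $\lambda,\lambda'>0$ we have
\begin{align}
\exists z\,(x+\nu z>0\wedge z+\mu y<0)&\iff x>\mu\nu\,y,\label{eq:c1}\\
\exists z,z'\,(x+\nu z>0\wedge z'>\lambda z\wedge z'+\mu y<0)&\iff x>(\mu\nu/\lambda)\,y,\label{eq:c2}\\
\exists z\,(x>\lambda z\wedge z>\lambda'y)&\iff x>\lambda\lambda'\,y.\label{eq:c3}
\end{align}
The witnesses are bounded when $x$ and $y$ are, so these compositions preserve availability.

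Some pattern is not octagonal. It has two coefficients of different absolute values, or it has at least three coefficients, all $\pm1$, and then two of them sum to $\pm2$. So (O1) applies with $|a|\neq|b|$. If $a$ and $b$ have opposite signs, then $x>\lambda y$ is available for some positive $\lambda\neq1$. If they have the same sign, we may take $\mu\neq1$ or $\nu\neq1$. Then $\mu\nu$ and $\mu/\nu$ are not both $1$, and \eqref{eq:c1} again provides such a $\lambda$. Now \eqref{eq:c2} yields the slopes $\mu\nu/\lambda$ and $1/(\mu\nu\lambda)$, and \eqref{eq:c3} yields their product $\lambda^{-2}$. The slopes $\lambda$ and $\lambda^{-2}$ lie on opposite sides of $1$, so (O3) applies.

\medskip\noindent\emph{Case (L2).} By (O2), $|x|-|y|<c$ is definable for all rational $c$ on $X=[0,\infty)$ or on $X=(-\infty,0]$. Apply Lemma~\ref{lem:tiling}(ii) with $\ell(x)=|x|$, where $\Near$ is $|x|<|x'|<|x|+1$ and $\Far$ is $|x'|>|x|+1$.

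\medskip\noindent\emph{Case (L3).} Suppose first that $(+,-)$ and $(-,+)$ both occur. Then some pattern has two positive coefficients and some pattern has two negative ones, so by (L1) all patterns are octagonal. For $x,y\geq1$ we have
\[
x-y<c\iff\exists z\leq0\,(x+z<c\wedge-z-y<0).
\]
This is definable by (O2), and we conclude as in the previous case with $X=[1,\infty)$ and $\ell(x)=x-1$.

Otherwise $(+,+)$, $(-,-)$ and, up to reflection, $(+,-)$ occur. A pattern with the last link is not dual Horn, and by (L2) a pattern with the first is not octagonal. So all patterns are Horn. By (L2) and (O2) there are integers $a,b\geq2$ and a rational $\mu>0$ for which
\[
y>a\tilde y\ \ (y,\tilde y\geq0),\qquad |x|<b|\tilde x|\ \ (x,\tilde x\leq0),\qquad \mu y<|x|\ \ (x\leq0\leq y)
\]
are definable. Let $X=(-\infty,-1]$ and $\ell(x)=\log|x|$. Then $\Near$, given by $|x|<|x'|<b|x|$, is definable. Choose $k$ with $a^k\geq\max(b,b^2/\mu)$. The relation $y>a^k\tilde y$ on nonnegative reals is definable by composition. For $x,\tilde x\in X$ and $y,\tilde y\geq0$, the clauses
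\[
|x|<b,\ y>a^k\ \to\ W(x,y),\qquad\quad |x|<b|\tilde x|,\ \ y>a^k\tilde y,\ \ W(\tilde x,\tilde y)\ \to\ W(x,y)
\]
define the set of pairs with $|x|<b^n$ and $y>a^{kn}$ for some $n\geq1$. For $x,x'\in X$ let $\Far(x,x')$ be $\exists y\,(W(x,y)\wedge\mu y<|x'|)$. It implies $|x'|>\mu a^{kn}\geq b^{n+1}>b|x|$ for such an $n$, and for fixed $x$ it holds whenever $|x'|$ is large. So Lemma~\ref{lem:tiling}(ii) applies.

\medskip\noindent\emph{Case (L4).} The offending pattern is not octagonal, so by (L1) and reflection we may assume that it is Horn. It has the coefficient $-1$, and its positive coefficients have a sum $a\geq2$. By (O1), $x>ay$ is available. On $X=[-1,0)$ this reads $|x|<a|y|$. Apply Lemma~\ref{lem:tiling}(i) with $\ell(x)=-\log|x|$, where $\Near$ is $|x'|<|x|<a|x'|$.
\end{proof}

Theorems~\ref{thm:linear} and~\ref{thm:undec} together give the classification.

\begin{corollary}\label{cor:dichotomy}
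Let $L$ be any language. Satisfiability of BSR($L$) clause sets is NEXPTIME-complete if $L$ satisfies (L1)--(L4), and undecidable otherwise. Satisfiability of pure BSR($L$) clause sets is NEXPTIME-complete if $L$ satisfies (L1)--(L3), and undecidable otherwise.
\end{corollary}

In particular, BSR(UB) cannot be closed under negation of constraints: the bounded patterns $x+y+z\leq c$ and $x+y+z>c$ together violate (L1). The restrictions on BSR(PB) are needed too.

\begin{proposition}\label{prop:tight}
BSR(PB) becomes undecidable if any one of the following is added: (a) one Skolem constant, (b) the simple bound $z=\frac12$, (c) the constraint $x<y+z$ on $[0,1]^3$.
\end{proposition}
\begin{proof}
For (a), the formula $\exists z\in[0,2]\,(2y<z\wedge z-x\leq1)$ defines $1-x<2(1-y)$ on $X=[0,1)$. Apply Lemma~\ref{lem:tiling}(i) with $\ell(x)=-\log(1-x)$. For (b) and (c), note that BSR(PB) defines $x>2y$ on $(0,1]^2$. We obtain $x>y/2$ from $y\cdot z<x\wedge z=\frac12$, or from $y<x+x$. The proof of (O3) then applies.
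\end{proof}


\section{Conclusion and Future Work}\label{sec:conclusion}

The NEXPTIME bound for BSR with simple bounds extends to the polynomial fragments BSR(UB) and BSR(PB), although their closures under negation of constraints are undecidable. For languages of linear patterns, conditions (L1)--(L4) describe exactly how far it extends.

One-sided constraints have been exploited before for Horn clauses. Revesz proved closed-form evaluation of Datalog with integer gap-order constraints~\cite{Revesz93} and with several one-sided classes of linear constraints~\cite{Revesz98}. Limit Datalog~\cite{Kaminski} instead imposes monotonicity on the predicates. Our fragments allow arbitrary clauses and predicates with any number of real arguments. Within the BSR setting, an integer version of simple bounds is treated in~\cite{HVW}, and linear constraints that become simple bounds after resolution with ground facts are treated in~\cite{Hammer}.

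Several of our tools are borrowed. Uniform models obtained from Ramsey's theorem go back to~\cite{Ramsey}. We followed~\cite{Voigt17}, and related arguments appear in~\cite{BPT,KKOT}. Ordering fractional parts is the region construction of Alur and Dill~\cite{AD}. Test points at $-\infty$ and just above a bound come from~\cite{LW} and are used in~\cite{VW}. Rounding down solutions of Horn inequalities and the half-integrality of octagonal systems are familiar from integer programming, and the harmlessness of disequations from constraint solving~\cite{LM}. The three cases of (L1) resemble the Horn, dual Horn and bijunctive cases in Schaefer's theorem~\cite{Schaefer}.

We have not classified languages whose right-hand sides are restricted to particular numbers, nor polynomial constraints in general. Moreover, our undecidability proofs use one clause that is not Horn. It remains to be seen which further languages become decidable for Horn clause sets.


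\appendix
\section*{Appendix}

All standard frames meet the hypothesis of Lemma~\ref{lem:basic}, so basic constraints need no further attention. Fix a solution of the constraint part of a clause and a copy of it. Letters $x,y,\dots$ denote values in the solution and $x',y',\dots$ the corresponding values in the copy. All inequalities about the copy are meant for large $K$, and all limits are for $K\to\infty$.

For the constraint under consideration, let $F$ be its left side minus its right side, evaluated at the copy. This is a Laurent polynomial in $K$. It suffices to show that its leading coefficient is negative, or that $F$ equals the corresponding difference at the solution. In the latter case we say that the constraint is \emph{unchanged}.

\subsection*{Details on the Linear Constraints (Section~\ref{sec:inst})}

\begin{proof}[Proof of Lemma~\ref{lem:adequate}(i) and (ii)]
First consider $\sum_la_lx_l\tle c$ with all $a_l>0$ in the frame $\F_\up$. If some $x_l$ lies in the lowest cell, the leading term of $F$ comes from such entries and is negative. Otherwise every $x_l$ is at least the base $b_l$ of its cell, and $x_l'\to b_l$. If all $x_l$ are anchors, the constraint is unchanged. If not, $F$ tends to $\sum_la_lb_l-c<\sum_la_lx_l-c\leq0$.

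Every remaining constraint has the form $ax+by\tle c$ with $|a|=|b|=1$ and an integer $c$ with $|c|\leq B$. In the frame $\F_\up$ its pattern is a difference without links. By symmetry between $x$ and $y$, there are three cases.

\medskip\noindent\emph{Case $x,y\in I$.} The constraint compares $x$ with $f(y)$, where $f(y)=\pm y+k$ and $k\in\Int$. In $\F_\up$ the sign is $+$. The set $G$ is invariant under $f$ and contains the endpoints of $I$, and the anchors in $I$ are exactly the points of $G\cap I$. So the image $f(J)$ of the cell $J$ of $y$ is either a cell contained in $I$ or lies entirely on one side of $I$. In the second situation $f(y)$ and $f(y')$ lie on the same side of $I$ while $x,x'\in I$, and we are done.

In the first situation $f$ maps the base of $J$ to the base of $f(J)$. For $\F_\up$ this holds because $f$ is a translation. For $\F_\oct$ it holds because $f$ preserves the distance to $\Int$, which is strictly monotone on each inner cell as $\frac12\Int\subseteq G$. Hence $\key(f(y))=\key(y)$ and $f(\rho(J,i))=\rho(f(J),i)$. So $(x',f(y'))$ is a copy of $(x,f(y))$, and Lemma~\ref{lem:basic} applies.

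\medskip\noindent\emph{Case $x\notin I$ and the pattern has no link.} If $ax>2B$, then the pattern allows $ax$ to be unbounded from above. As there is no link, a guard ensures $by\geq-B$. Then $ax+by>B\geq c$, a contradiction. So $ax<-2B$, and in the same way a guard ensures $by\leq B$. Both inequalities carry over to the copy, since $\pm B$ and $\pm2B$ are anchors. Thus $ax'+by'<-B\leq c$.

\medskip\noindent\emph{Case $x\notin I$ and the pattern has a link.} The frame is $\F_\oct$ and the link is $(+,-)$, so the constraint is $x+y\tle c$. If $x$ or $y$ lies in the lowest cell, or if $y\notin I$, the argument of the first paragraph applies. Otherwise let $u\leq x$ be the base of the cell of $x$. Then $u\in T$ or $u=2B$. If $|u|\leq3B$, then $c-u\in G$, and otherwise $c-u\notin I$. In both situations $y'$ compares with $c-u$ as $y$ does. This settles the case $x=u$. If $x>u$, then $y<c-u$, so $y'+u-c$ has a negative leading term, whose exponent is $0$ or inner. The remaining summand $x'-u$ of $F$ has an outer exponent, which is smaller.
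\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adequate}(iii)]
Write the constraint as $\sum_la_ly_l\tle x+c$ with positive integers $a_l$. If the pattern has no negative coefficient, let $x$ be the anchor $0$. Call a value \emph{high} if it exceeds $M^+$ and \emph{low} if it is below $-M^-$. A value above $B$ has no guard from above, and a value below $-B$ has no guard from below. Together with (L2) this gives the following facts.
\begin{enumerate}[label=(G\arabic*)]
\item If $y_l<-B$ and $x<-B$, then $(-,-)$ occurs, so the frame is not $\F_1$, and $a_l\geq2$.
\item If $y_l>B$ and $y_h<-B$, then $(+,-)$ occurs, so the frame is not $\F_2$.
\item If $y_l>B$ and $x>B$, then $(+,+)$ occurs, so the frame is not $\F_3$, and $a_l\geq2$.
\end{enumerate}

\noindent\emph{Case 1: some $y_l$ is low.} In $\F_1$, the value $x$ is not low by (G1). So the leading term of $F$ comes from low values among the $y_h$ and is negative.

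In $\F_2$ no $y_h$ is high, by (G2), and in $\F_3$ the outer exponents are negative. In both frames we therefore have $y_h'<M_0+1$ for all $h$, as well as $y_l'<-M_1$ and $x'>-M_1-1$. If $a_l\geq2$, then
\[
F<-2M_1+A(M_0+1)+M_1+1+B<0 .
\]
If $a_l=1$, then $x'\geq-B$ by (G1), and $F<-M_1+A(M_0+1)+2B<0$.

\medskip\noindent\emph{Case 2: no $y_h$ is low, some $y_l$ is high, and the frame is $\F_1$ or $\F_2$.} All $y_h$ are at least $-M_0$ in $\F_1$, and at least $-B$ in $\F_2$ by (G2). By the choice of $M^+$, in both frames
\[
\sum_{h\neq l}a_hy_h-c\ \geq\ B-M^+ .
\]
Hence $x\geq a_ly_l+B-M^+>B$. Now (G3) gives $a_l\geq2$, and so $x\geq2y_l+B-M^+>y_l$. This holds for every high $y_l$. Thus $x$ is high and has a larger key than all of them, and the leading term of $F$ comes from $-x'$.

\medskip\noindent\emph{Case 3: no $y_l$ is low, and either none is high or the frame is $\F_3$.} Each $y_l$ equals $b_l+\key(y_l)$ for its integer base $b_l$, and $y_l'\to b_l$. With the integer $s=\sum_la_lb_l-c$, the constraint reads
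\[
s+\sum_la_l\key(y_l)\ \tle\ x .
\]

Suppose $x$ is low. In $\F_1$, (G1) would give $y_l\geq-B$ for all $l$ and hence $x\geq-AB-B>-M_0$, which is impossible. In $\F_2$ and $\F_3$ we have $F\to s+M^-\leq x+M^-<0$.

Suppose $x$ is high. In $\F_1$ and $\F_2$ we have $F\to-\infty$. In $\F_3$, (G3) gives $y_l\leq B$ for all $l$, so $F\to s-M_0\leq AB+B-M_0<0$.

Otherwise the base of $x$ is $\lfloor x\rfloor\geq s$, and $F\to s-\lfloor x\rfloor$. We may thus assume $s=\lfloor x\rfloor$, so that $\sum_la_l\key(y_l)\leq\key(x)$. There are three possibilities.
\begin{itemize}
\item If $\key(x)=0$, all values are anchors and the constraint is unchanged.
\item If $\key(x)>0$ and every $y_l$ in an inner cell has a smaller key, then the leading term of $F$ comes from $-x'$. Here we use that high $y_l$ occur only in $\F_3$, where $\zout<\zin$.
\item Otherwise some $y_l$ in an inner cell has $\key(y_l)=\key(x)$. Then $a_l=1$ and all other $y_h$ are anchors. Both the solution and the copy satisfy the constraint with equality, so it is unchanged.\qedhere
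\end{itemize}
\end{proof}

\subsection*{Details on the Polynomial Constraints (Section~\ref{sec:poly})}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The language $L_\up$ consists of Horn patterns, satisfies (L2) and has no link $(-,-)$. So its instances are covered by Lemma~\ref{lem:adequate}(i) for $\F_\up$ and by Lemma~\ref{lem:adequate}(iii) for $\F_1$, whichever admissible exponents we choose.

\medskip\noindent\emph{BSR(UB).} Consider $p(\bar y)\tle t$ in $\F_\up$. As $0$ is an anchor, the bases satisfy $0\leq b_l\leq y_l$, and $y_l'\to b_l$. Substitute $b_l+\xi_l$ for each $y_l$ that is not an anchor and $b_l$ for the others. This gives a polynomial in the $\xi_l$ with nonnegative coefficients. If it is constant, the constraint is unchanged. Otherwise $p(\bar b)<p(\bar y)\leq t$, and $p(\bar y')\to p(\bar b)$.

\medskip\noindent\emph{BSR(PB).} Let $d\geq1$ bound the degrees of the monotone terms in $N$. Put $E=(d+1)^{n+1}$ and, for $i\in[n]$,
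\[
e(\zin,i)=-(2n+1-i)E,\qquad e(\zout,i)=(d+1)^i,\qquad e(\zlow,i)=E+i .
\]
These exponents are admissible for $\F_1$. Consider $p(\bar y)\tle x$. This includes an integer right-hand side, which we treat as an anchor $x$. As before, values above $M^+$ are called high.

Write each $y_l$ that is not high as $\lfloor y_l\rfloor+\key(y_l)$, multiply out, and drop the summands that are zero. Since $p$ has coefficients in $\Nat$, we obtain
\[
p(\bar y)=s+\sum_j\pi_j ,
\]
where $s\in\Nat$ and each $\pi_j$ is a positive integer times a product of between $1$ and $d$ factors. Each factor is a high value, and hence greater than $1$, or the positive key of a value in an inner cell. The same expansion $p(\bar y')=s+\sum_j\pi_j'$ holds for the copy, with high values replaced by their test points and keys by the powers $K^{e(\zin,i)}$.

Let $\deg$ denote the leading exponent in $K$. The high factors of $\pi_j'$ contribute at most $d(d+1)^n<E$ to it. Therefore, for every $i\in[n]$:
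\begin{enumerate}[label=(E\arabic*)]
\item If all factors are high and have indices below $i$, then $\deg\pi_j'\leq d(d+1)^{i-1}<e(\zout,i)$.
\item If some factor is a key, then $\deg\pi_j'<-(n+1)E+E<0$.
\item If some factor is a key with index below $i$, then $\deg\pi_j'<e(\zin,i-1)+E=e(\zin,i)$.
\item If at least two factors are keys, then $\deg\pi_j'<-2(n+1)E+E<e(\zin,i)$.
\end{enumerate}

Suppose $x$ is high. A summand $\pi_j$ with only high factors is at least as large as each of them, so these factors are at most $x$. If all such factors are less than $x$, then by (E1) and (E2) the leading term of $F$ comes from $-x'$. If one of them equals $x$, then $p(\bar y)\leq x$ forces the whole expansion to consist of this single factor. Then $p(\bar y)=x$ and $p(\bar y')=x'$, so the constraint is unchanged.

Suppose $x$ is not high. Then $0\leq p(\bar y)\leq x\leq M^+$, so every $\pi_j$ has a key factor. By (E2), $F\to s-\lfloor x\rfloor\leq0$. We may thus assume $s=\lfloor x\rfloor$, so that $\sum_j\pi_j\leq\key(x)$. If $\key(x)=0$, there is no $\pi_j$ and the constraint is unchanged. Let $\key(x)>0$. A summand with exactly one key factor is at least as large as this key, so the key is at most $\key(x)$. If all such keys are less than $\key(x)$, then by (E3) and (E4) the leading term of $F$ comes from $-x'$. If one of them equals $\key(x)$, then $\sum_j\pi_j$ consists of this single factor. Again $p(\bar y)=x$ and $p(\bar y')=x'$, so the constraint is unchanged.
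\end{proof}

\end{document}
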